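# Entropy bounds for copula martingale posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fong, Holmes and Walker state two convergence theorems for their recursive copula density: total variation convergence under predictive resampling and, as their main result, Hellinger consistency under i.i.d. sampling. We give a much shorter proof of the first, which also covers every dimension and bandwidth, as they conjectured. For the second we fall short. Its proof has a gap, which we exhibit but do not close. Under weaker hypotheses than theirs, we prove calibration in every dimension, uniform consistency of the univariate distribution function, and that the true density is the only possible Hellinger limit point.

Keywords: Consistency; Copula; Martingale; Relative entropy

## 1 Introduction

A recursive predictive density plays two roles in a martingale posterior. It is first fitted to $n$ observations, and should approach their true density as $n$ grows. It is then run on its own simulated output up to time $N$, and should settle on a random density as $N$ grows. Fong, Holmes and Walker (2021), henceforth FHW, treat these limits for the Gaussian copula update in their Theorems 7 and 5 respectively. Our numbering and comments refer to their arXiv text.

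Our aim was a simpler proof of Theorem 7. **We do not prove that theorem at full strength, and we do not disprove it.** The argument in FHW applies an inequality for probability densities to a function that need not integrate to one, and we know of no complete proof. We prove the theorem up to one remaining property, relative compactness of the estimates in $L_1$, and obtain weaker forms of consistency unconditionally.

For Theorem 5 the simplification is complete. Each resampling step raises the expected entropy by at most a constant times its squared weight, and the theorem follows in a few lines, with no restriction on dimension, bandwidth or initial density.

Section 2 recalls the update and reviews earlier work. Section 3 states the results and describes the gap, and Section 4 discusses what remains. The proofs are in Appendix A and use no result of FHW.

## 2 Recursive predictives with Gaussian copulas

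### 2.1 The update

For a density $p$ on $\mathbb R^d$, collect its successive conditional distribution functions in the map
$$R_p(y)=\big(P(y^1),\,P(y^2\mid y^1),\ldots,P(y^d\mid y^{1:d-1})\big),$$
setting a coordinate to $1/2$ where it is undefined. If $Y\sim p$, then $R_p(Y)$ is uniform on $(0,1)^d$ (Rosenblatt, 1952). Also $Y=Q_p\{R_p(Y)\}$ almost surely, where $Q_p$ applies the conditional quantile functions in turn.

Fix $\rho\in(0,1)$, let $c_\rho$ be the bivariate Gaussian copula density, and put $k(u,v)=\prod_{j=1}^d c_\rho(u^j,v^j)$. Gaussian integration gives
$$\int k(u,v)\,du=\int k(u,v)\,dv=1,\qquad \kappa:=\iint (k-1)^2\,du\,dv=(1-\rho^2)^{-d}-1. \tag{2.1}$$
Given deterministic weights $\alpha_i\in(0,1)$, and writing $R_i=R_{p_i}$, the update is
$$p_i(y)=\big[1-\alpha_i+\alpha_i\,k\{R_{i-1}(y),R_{i-1}(Y_i)\}\big]\,p_{i-1}(y). \tag{2.2}$$
This is a mixture of $p_{i-1}$ and another density, so
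$$p_i\ge(1-\alpha_i)p_{i-1},\qquad \|p_i-p_{i-1}\|_1\le2\alpha_i. \tag{2.3}$$
For use in practice FHW recommend
$$\alpha_i=(2-1/i)/(i+1). \tag{2.4}$$

We write $K(p,q)=\int p\log(p/q)$ and $H^2(p,q)=1-\int\sqrt{pq}$. Convergence of densities in $H$ is equivalent to convergence in $L_1$. Capital letters denote the corresponding measures and distribution functions.

### 2.2 Related work

The univariate update is due to Hahn, Martin and Walker (2018). Following Martin and Tokdar (2009), they treat the Kullback–Leibler divergence as an almost supermartingale, and they determine the sign of its drift from a mixture representation of $c_\rho$. We borrow both ideas. FHW point out that the last step of that consistency proof is unverified, and Section 3.3 concerns the step they put in its place.

Under predictive resampling, FHW bound local $L_2$ norms through Gaussian quantile estimates and then invoke two theorems of Berti, Pratelli and Rigo (2013). Garelli, Leisen, Pratelli and Rigo (2024) treat bounded univariate copula updates, and record the Gaussian case with $\rho=0.9$ and weights (2.4) as unknown. Rooijakkers and Fong (2026) reach $d>1$ by switching to the bounded Frank copula. Our use of entropy, with each factor weighted by the current mass, follows the classical size-biasing idea for multiplicative cascades (Kahane and Peyrière, 1976).

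Lemma 2 below is an elementary form of the continuity of triangular maps in total variation, for which see Bogachev, Kolesnikov and Medvedev (2005).

## 3 Theory

### 3.1 Martingale posteriors for the copula density

We first hold $p_n$ fixed and simulate the later observations.

**Theorem 1.** *Let $p_n$ be any density on $\mathbb R^d$, and suppose $\sum_{i>n}\alpha_i^2<\infty$. For $i>n$, draw $Y_i$ from $p_{i-1}$ given the past and apply (2.2). Then there is a random density $p_\infty$ such that $\|p_N-p_\infty\|_1\to0$ almost surely, and*
$$E\,K(p_\infty,p_n)\le\kappa\sum_{i>n}\alpha_i^2. \tag{3.1}$$

Theorem 5 of FHW is the convergence statement for $d=1$, $\rho<1/\sqrt3$, weights (2.4) and locally square-integrable $p_n$. Theorem 1 also settles the two conjectures they make after it, on larger $\rho$ and on $d>1$. The proof uses no property of $k\ge 0$ beyond (2.1).

### 3.2 Frequentist consistency of the copula density

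Now let $Y_1,Y_2,\ldots$ be i.i.d. with density $f_0$. Theorem 7 of FHW asserts that $H(p_n,f_0)\to0$ almost surely when
$$f_0\le Bp_0\ \text{ for some }B<\infty,\qquad \alpha_i=a/(i+1),\quad 0<a<2/5. \tag{3.2}$$
Let $\mu_n$ be the law, given the data, of $R_n(Y)$ for a fresh observation $Y\sim f_0$. The predictive is calibrated when $\mu_n$ is uniform.

**Theorem 2.** *Suppose $K(f_0,p_0)<\infty$, $\alpha_i=O(1/i)$ and $\sum_i\alpha_i=\infty$. Then, almost surely:*

*(a) $K(f_0,p_n)$ converges to a finite limit;*

*(b) $\mu_n$ converges weakly to the uniform law on $[0,1]^d$;*

*(c) the first marginal distribution function of $p_n$ converges uniformly to that of $f_0$;*

*(d) every $L_1$ limit point of $(p_n)$ equals $f_0$. Hence $H(p_n,f_0)\to0$ if and only if $(p_n)$ is relatively compact in $L_1$.*

The hypotheses follow from (3.2), which gives $K(f_0,p_0)\le\log B$. They also admit the recommended weights (2.4), which (3.2) excludes.

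FHW ask whether the martingale posterior itself concentrates at $F_0$. Together, our two theorems answer this for univariate data.

**Corollary 1.** *Let $d=1$ and assume the hypotheses of Theorem 2. If $P_\infty$ is obtained by predictive resampling from $p_n$, then*
$$E\Big[\sup_y|P_\infty(y)-F_0(y)|\;\Big|\;Y_{1:n}\Big]\to0\quad\text{a.s.}$$

### 3.3 The gap in the Hellinger argument

Let $g_n$ be the density of $\mu_n$, and set
$$T(g)=\iint k(u,v)\,g(u)\,g(v)\,du\,dv-1.$$
In their Appendix D.6, FHW show that $\liminf_nT(g_n)=0$. Their Lemma 7 defines $g_\infty=\liminf_ng_n$ pointwise and obtains $T(g_\infty)\le0$ from Fatou's lemma. It then uses $T(g_\infty)\ge0$ to conclude that $g_\infty=1$.

However, $T\ge0$ was established only for probability densities, and $g_\infty$ may have mass less than one. The next example shows that the inference fails.

**Example 1.** Let $f_0$ be uniform on $(0,1)$. Let $r_n(u)=\operatorname{sign}\sin(2^n\pi u)$ be the Rademacher functions, and put $g_n=1+r_n/2$. Take $P_n$ to be the inverse of $u\mapsto\int_0^ug_n$. Then $\mu_n$ has density $g_n$, the ratio $f_0/p_n$ is at most $3/2$, and $K(f_0,p_n)$ is constant in $n$.

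The $r_n$ are orthonormal with mean zero. The representation (A.1) below and Bessel's inequality therefore give
$$\sum_nT(g_n)=\frac14\sum_n\iint c_\rho(u,v)\,r_n(u)\,r_n(v)\,du\,dv\le\frac14\int c_\rho(u,u)\,du=\frac1{4(1-\rho)}.$$
So $T(g_n)\to0$ and $\sum_n\alpha_nT(g_{n-1})<\infty$. Yet $g_\infty=1/2$ almost everywhere, $T(g_\infty)=-3/4$, and for every $n$,
$$H^2(p_n,f_0)=1-\tfrac12\big(\sqrt{3/2}+\sqrt{1/2}\big)>0.$$

This sequence is not generated by (2.2), so it does not refute Theorem 7. It shows that convergence of $K$ and summability of $\alpha_nT$, the facts on which that proof rests, do not imply its conclusion.

## 4 Discussion

Under resampling, the two arguments of $k$ are independent uniforms once we weight by the current density. The entropy cost of a step is then bounded by the same number whatever the past, and this is why Theorem 1 is short.

Under i.i.d. sampling, the drift controls only a Gaussian smoothing of the calibration error, which barely registers fine oscillation. By Theorem 2(d), what remains of Theorem 7 is exactly to show that the recursion does not lose $L_1$ compactness, for instance by oscillating on ever finer scales. We leave this open. For $d>1$ we have also not established weak convergence of the joint law $P_n$ to $F_0$.

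## Appendix A Proofs

Let $\mathcal F_i$ be the $\sigma$-field generated by the observations up to time $i$.

### A.1 Theorem 1

Adjoin a point $y\sim p_n$, independent of the simulation, and let $\bar E$ denote expectation over both. Put $M_i=p_i(y)/p_n(y)$ and $W_i=M_i/M_{i-1}$. Since $R_{i-1}(Y_i)$ is conditionally uniform, (2.1) gives $\bar E[W_i\mid y,\mathcal F_{i-1}]=1$. Thus $(M_i)_{i\ge n}$ is a positive martingale with $M_n=1$.

Using $w\log w\le(w-1)+(w-1)^2$, we find
$$\begin{aligned}
\bar E[M_i\log M_i]-\bar E[M_{i-1}\log M_{i-1}]
&=\bar E[M_{i-1}W_i\log W_i]\le\bar E[M_{i-1}(W_i-1)^2]\\
&=\alpha_i^2\,E\iint\big[k\{R_{i-1}(y),R_{i-1}(y')\}-1\big]^2p_{i-1}(y)\,p_{i-1}(y')\,dy\,dy'\\
&=\kappa\alpha_i^2.
\end{aligned}$$
All terms are finite by induction, as $x\log x$ is bounded below. Summing gives $\sup_N\bar E[M_N\log M_N]\le\kappa\sum_{i>n}\alpha_i^2$. The martingale is therefore uniformly integrable, and converges almost surely to a limit $M_\infty$ of mean one.

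Set $p_\infty=M_\infty p_n$. By Fubini's theorem, almost surely $p_N\to p_\infty$ almost everywhere. The mass $\int p_\infty$ is at most one by Fatou's lemma and has mean one, so it equals one almost surely. Scheffé's lemma gives $\|p_N-p_\infty\|_1\to0$, and Fatou's lemma applied to $M_N\log M_N$ gives (3.1). ∎

### A.2 Theorem 2

Let $\varphi$ be the $\mathcal N(0,I_d)$ density, and let $h_u$ be the density of $\mathcal N\{\sqrt\rho\,\Phi^{-1}(u),(1-\rho)I_d\}$, where the normal quantile function $\Phi^{-1}$ acts coordinatewise. Then
$$k(u,v)=\int\frac{h_u(\theta)\,h_v(\theta)}{\varphi(\theta)}\,d\theta,\qquad h_u\le A:=\{2\pi(1-\rho)\}^{-d/2}. \tag{A.1}$$
The identity is Bayes' rule for the pair $\sqrt\rho\,\theta+\sqrt{1-\rho}\,\xi$ and $\sqrt\rho\,\theta+\sqrt{1-\rho}\,\xi'$, where $\theta,\xi,\xi'$ are independent standard normal vectors. Define
$$K_n=K(f_0,p_n),\qquad m_n=\int h_u\,\mu_n(du),\qquad\Delta_n=\|m_n-\varphi\|_1.$$
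Thus $m_n$ is the density, given the data, of $\sqrt\rho\,Z_n+\sqrt{1-\rho}\,\xi$, where $Z_n=\Phi^{-1}\{R_n(Y)\}$ and $Y\sim f_0$. By (2.3), each $K_n$ has a finite deterministic bound. In particular $F_0\ll P_n$, so $Z_n$ is well defined.

**Lemma 1.** *Almost surely, $K_n$ converges to a finite limit and $\sum_i\alpha_i\Delta_{i-1}^2<\infty$.*

*Proof.* Fix $i$, write $\alpha=\alpha_i$ and $\eta=\sqrt\alpha$, and drop the subscript $i-1$ from $K,\mu,m,\Delta,Z$. Take $i$ large enough that $\alpha\le1/2$ and $A\eta\le1/2$. Constants $C$ depend only on $d$ and $\rho$.

We replace $k$ by the smaller, bounded kernel
$$\tilde k(u,v)=\int\frac{h_uh_v}{\varphi+\eta}\le\min\{k(u,v),A/\eta\},\qquad\text{and put}\quad S=\iint\tilde k\,d\mu\,d\mu=\int\frac{m^2}{\varphi+\eta}.$$
We have $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $(\tilde k-1)^2\le A\tilde k/\eta+1$. Hence
$$\begin{aligned}
E[K_i\mid\mathcal F_{i-1}]-K&\le-\iint\log\{1+\alpha(\tilde k-1)\}\,d\mu\,d\mu\\
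&\le-\alpha(S-1)+\alpha^2(AS/\eta+1)\\
&=-\alpha(1-A\eta)(S-1)+A\alpha^{3/2}+\alpha^2.
\end{aligned}\tag{A.2}$$

To bound $S$ from below, let $D=[-r,r]^d$, $s=\tfrac12\Delta\operatorname{sign}(m-\varphi)$ and $w=(1+s)1_D$. Since $\Delta\le2$, we have $0\le1+s\le2$. Integrating the inequality $m^2/(\varphi+\eta)\ge2mw-(\varphi+\eta)w^2$ gives
$$\begin{aligned}
S&\ge2\int m(1+s)-\int\varphi(1+s)^2-4\int_{D^c}m-4\eta(2r)^d\\
&\ge1+\tfrac34\Delta^2-4\int_{D^c}m-4\eta(2r)^d.
\end{aligned}$$

It remains to bound the tail of $m$. Jensen's inequality gives $\int\psi f_0\le K+\log\int e^\psi p_{i-1}$ for $\psi\ge0$. Take $\psi=|Z|^2/4$. As $Z$ is standard normal under $p_{i-1}$, the last integral is $2^{d/2}$, so $\int|Z|^2f_0\le4K+2d$. The second moment of $m$ obeys the same bound, and therefore $\int_{D^c}m\le(4K+2d)/r^2$.

Choose $r=\alpha^{-\delta}$ with $\delta=1/(4d)$. Then $S-1\ge\frac34\Delta^2-C\alpha^\delta(1+K)$, and (A.2) becomes
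$$E[K_i\mid\mathcal F_{i-1}]\le(1+b_i)K_{i-1}+b_i-\tfrac38\alpha_i\Delta_{i-1}^2,\qquad b_i=C\alpha_i^{1+\delta}.$$
The $b_i$ are summable because $\alpha_i=O(1/i)$.

The lemma now follows from the theorem of Robbins and Siegmund (1971): if $X_i,V_i\ge0$ are adapted, $b_i\ge0$ is summable, and $E[X_i\mid\mathcal F_{i-1}]\le(1+b_i)X_{i-1}+b_i-V_{i-1}$, then almost surely $X_i$ has a finite limit and $\sum_iV_i<\infty$. ∎

**Lemma 2.** *For densities $p,q$, each coordinate $j$ and every $L>1$,*
$$\int|R_p^j-R_q^j|\,f_0\le2L\|p-q\|_1+\frac{K(f_0,p)+1}{\log L}.$$

*Proof.* The negative part of $f_0\log(f_0/p)$ is at most $p$, so $F_0(f_0>Lp)\le\{K(f_0,p)+1\}/\log L$. Consequently, whenever $0\le\psi\le1$,
$$\int\psi f_0\le L\int\psi p+\frac{K(f_0,p)+1}{\log L}. \tag{A.3}$$

Put $x=y^{1:j-1}$, and let $\bar p(x)$, $\bar q(x)$ and $e(x)$ be the integrals of $p$, $q$ and $|p-q|$ over $y^{j:d}$. The quantities $\bar pR_p^j$ and $\bar qR_q^j$ are integrals of $p(x,\cdot)$ and $q(x,\cdot)$ over the same set. They therefore differ by at most $e(x)$, as do $\bar p$ and $\bar q$. Hence $\bar p(x)|R_p^j-R_q^j|\le2e(x)$, uniformly in $y^j$. Integrating gives $\int|R_p^j-R_q^j|\,p\le2\|p-q\|_1$, and (A.3) completes the proof. ∎

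We now fix a data sequence on which Lemma 1 holds. Part (a) is immediate, and $\sup_nK_n<\infty$.

*Part (b).* Choose positive numbers $\epsilon_n\to0$ with $\epsilon_n^3\ge\sum_{i>n}\alpha_i\Delta_{i-1}^2$. Let $n'$ be the first index at or after $n$ with $\Delta_{n'}\le\epsilon_n$, which exists because $\sum_i\alpha_i=\infty$. For $n<i\le n'$ we have $\Delta_{i-1}>\epsilon_n$, so $\sum_{n<i\le n'}\alpha_i\le\epsilon_n$. By (2.3), $\|p_n-p_{n'}\|_1\le2\epsilon_n$. Letting $n\to\infty$ and then $L\to\infty$ in Lemma 2 gives
$$R_n-R_{n'}\to0\quad\text{in }L_1(F_0). \tag{A.4}$$

Since $\Delta_{n'}\to0$, the vector $\sqrt\rho\,Z_{n'}+\sqrt{1-\rho}\,\xi$ converges in law to $\mathcal N(0,I_d)$. Dividing its characteristic function by that of $\sqrt{1-\rho}\,\xi$ shows that $Z_{n'}$ does too. So $\mu_{n'}$ converges weakly to the uniform law, and by (A.4) so does $\mu_n$.

*Part (c).* Let $P_n^1$, $F_0^1$ and $G_n$ be the first marginal distribution functions of $p_n$, $f_0$ and $\mu_n$. Monotonicity of $P_n^1$ gives
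$$G_n\{P_n^1(t)-\}\le F_0^1(t)\le G_n\{P_n^1(t)\}\qquad\text{for all }t.$$
By (b), $G_n(u)\to u$ on $[0,1]$, and the convergence is uniform because the limit is continuous. Hence $\sup_t|P_n^1(t)-F_0^1(t)|\to0$.

*Part (d).* Suppose $p_n\to q$ in $L_1$ along a subsequence, so that $q$ is a density. Lemma 2 gives $R_n\to R_q$ in $L_1(F_0)$ along it. By (b), $R_q(Y)$ is then uniform for $Y\sim f_0$.

Apply (A.3) with $p=p_n$ and $\psi=1_{\{q=0\}}$, pass to the limit along the subsequence, and let $L\to\infty$. This gives $F_0(q=0)=0$. The identity $Y=Q_q\{R_q(Y)\}$, which holds almost surely under $q$, therefore also holds almost surely under $f_0$. Both laws are thus the image of the uniform law under $Q_q$, so $q=f_0$.

Finally, a relatively compact sequence with only one limit point converges, and a convergent sequence is relatively compact. ∎

### A.3 Corollary 1

By Pinsker's inequality, Jensen's inequality and (3.1),
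$$E\Big[\sup_y|P_\infty(y)-F_0(y)|\;\Big|\;Y_{1:n}\Big]\le\Big(\frac\kappa2\sum_{i>n}\alpha_i^2\Big)^{1/2}+\sup_y|P_n(y)-F_0(y)|.$$
The first term is $O(n^{-1/2})$, and the second tends to zero almost surely by Theorem 2(c). ∎
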